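# From Assumed to Proved Containment: Linear Convergence of Gradient Descent from the Neural Tangent Kernel Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Aich, Aich and Wade (2025) proved that gradient descent (GD) on the squared loss converges linearly in a region where the empirical Neural Tangent Kernel (NTK) is positive and Lipschitz. They also assume that the loss is smooth and that the iterates never leave the region. We remove smoothness and replace containment by a criterion that can be evaluated at initialization. Let $R_0$ be the distance from initialization to the nearest interpolant of the linearized model. Under their kernel assumption on a ball of radius $r$, GD stays in the ball and converges linearly to zero loss if $R_0\le cr$, and it cannot do so if $R_0>2r$. The constant $c$ is independent of the dimension, the sample size and the condition number. As the kernel drift tends to zero, the threshold becomes exactly $R_0=r$ for step sizes up to $1/\lambda_{\max}$. In the same limit, the admissible step sizes extend to $2/\lambda_{\max}$ and the rate becomes that of the linear model. Lipschitz continuity can be weakened to any modulus $\omega$ with $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$. This condition is optimal: for every other modulus we construct a smooth model with an almost constant kernel on which GD cycles.

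## 1 Introduction

For the squared loss $\mathcal L$, a lower bound on the empirical NTK gives a Polyak–Łojasiewicz (PL) inequality. Aich, Aich and Wade (2025) localize this observation. They suppose that the kernel has smallest eigenvalue $\lambda_0>0$ at initialization and is $L_\Theta$-Lipschitz on a region of radius $r$, with $L_\Theta r<\lambda_0$. Their main theorem gives the contraction factor $1-\eta(\lambda_0-L_\Theta r)$ under two further hypotheses: the loss is $L$-smooth with $\eta\le1/L$, and every iterate lies in the region.

Neither hypothesis concerns the kernel. The kernel $JJ^\top$ records inner products between tangent features and is unchanged when they all rotate together, so it does not bound $L$. Containment is a property of the whole future trajectory. The standard ways of proving it use smoothness and bound the length of the GD path.

**The question.** Does stability of the kernel alone force fixed-step GD to converge? If so, can we tell at initialization whether GD will remain in the region?

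**The answer and its limits.** Both questions have positive answers. The deciding quantity is
$$R_0=\big(F_0^\top\Theta_0^{-1}F_0\big)^{1/2},$$
where $F_0$ is the normalized initial residual and $\Theta_0$ is the initial kernel, with largest eigenvalue $\Lambda_0$. The table compares the general local theorems. Constant factors in the containment conditions are suppressed.

| Result | Regularity needed beyond the kernel | Containment condition |
|---|---|---|
| Aich, Aich and Wade (2025) | $L$-smooth loss | assumed |
| Liu, Zhu and Belkin (2022) | $L$-smooth loss | $\sqrt{L\,\mathcal L(\theta_0)}/\lambda_0\lesssim r$ |
| Oymak and Soltanolkotabi (2019) | Lipschitz or nearly constant Jacobian | $\sqrt{\mathcal L(\theta_0)/\lambda_0}\lesssim r$ |
| Chatterjee (2022) | bounded second derivatives | $\sqrt{\mathcal L(\theta_0)/\lambda_0}\lesssim r$ |
| This paper | $C^1$, with no quantitative bound | $R_0\lesssim r$, also necessary |

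We always have $R_0\le\sqrt{2\mathcal L(\theta_0)/\lambda_0}$, and the ratio of the two sides can be as large as $\sqrt{\Lambda_0/\lambda_0}$. Our condition is necessary for each individual model and label vector, and not merely in the worst case. The result remains local: it does not describe trajectories along which the kernel changes substantially.

**Proof strategy.** Every linear combination $u=v^\top F$ of residuals solves the eikonal equation $\|\nabla u\|^2=v^\top\Theta v$. A stable kernel therefore makes the gradient curves of $u$ almost straight, and this replaces the descent lemma.

Containment needs a second idea. Even for linear models, the GD path can be longer than $R_0$ by a factor of order $\sqrt{\log(\Lambda_0/\lambda_0)}$ (Gupta et al., 2021), so bounding its length is not enough. We instead show that the model is almost affine near the subspace in which linearized GD moves, with an error that is smaller in stiffer directions. Those directions are trained first, so the errors that have the most time to grow also start the smallest.

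**Contributions.**

1. **Linear convergence without smoothness.** Theorem 5.5 covers step sizes up to $(2-\tau)/\Lambda_0$ for any fixed $\tau>0$, with an asymptotically optimal contraction factor.
2. **A containment criterion with a matching converse.** Theorem 5.7 shows that GD follows linearized GD for all time, with no dependence on the condition number. Corollary 5.8 specializes this to the assumption of Aich, Aich and Wade.
3. **The exact regularity required of the kernel.** A modulus of continuity gives a uniform local guarantee if and only if its square root satisfies the Dini condition (Theorems 5.7 and 6.1).

**Paper organization.** Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 proves the positive results. Section 6 examines their sharpness, and Section 7 concludes.

## 2 Related Work

### 2.1 Local PL conditions and containment

Linear convergence under smoothness and a PL inequality is due to Polyak (1963); see also Karimi et al. (2016). Oymak and Soltanolkotabi (2019), Liu et al. (2022) and Chatterjee (2022) prove containment by summing step lengths. Plenk et al. (2026) carry that method to classification losses. For nonlinear inverse problems, Hanke et al. (1995) obtain containment from a tangential cone condition on the Taylor remainder.

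To our knowledge, no earlier guarantee for fixed-step GD has quantitative hypotheses involving only the kernel and the initial residual.

### 2.2 Neural Tangent Kernel and linearization

The NTK was introduced by Jacot et al. (2018). Lee et al. (2019), Chizat et al. (2019), and Boix-Adserà and Littwin (2023) compare training with its linearization by controlling the Jacobian.

The quantity $R_0$ is not new. It governs parameter movement in the analysis of very wide two-layer networks by Arora et al. (2019). Related label-dependent bounds appear in Oymak et al. (2019) and in Marreddy and Liu (2026). Our contribution is that $R_0$ decides containment with no bound assumed on the variation of the Jacobian.

Liu et al. (2020) show that a globally constant tangent kernel forces a model to be linear, and that a small Hessian makes the kernel nearly constant. Proposition 5.6 is a local, quantitative result in the direction from kernel to linearity.

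### 2.3 Eikonal equations

Several of our tools come from geometric analysis. Caffarelli and Crandall (2010) prove interior regularity of differentiable solutions of $\|\nabla u\|=1$. Cannarsa and Cardaliaguet (2012) treat eikonal equations with nonsmooth coefficients.

The comparison of arcs with chords in Lemma 5.3 is standard for geodesics of rough metrics (Lytchak and Yaman, 2006). Square-root Dini conditions are familiar from almost minimal surfaces (Tamanini, 1984). The exchange of endpoints in Proposition 5.6 adapts an argument for transport rays (Caffarelli et al., 2002). For a smooth model with an exactly constant kernel, the affine structure that we find is predicted by O'Neill's (1966) formulas for Riemannian submersions. We prove every estimate that we use.

## 3 Notation

Let $f_\theta$ be a network, or any other model, with parameters $\theta\in\mathbb R^p$ and training data $(x_i,y_i)_{i\le n}$. Set
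$$F(\theta)=n^{-1/2}\big(f_\theta(x_i)-y_i\big)_{i\le n},\qquad \mathcal L(\theta)=\tfrac12\|F(\theta)\|^2 .$$
The region $\mathcal R$ is the open ball of radius $r$ about $\theta_0$. We assume throughout that $F$ is $C^1$ on $\mathcal R$. Its Jacobian is $J_\theta$, and the empirical NTK is $\Theta_\theta=J_\theta J_\theta^\top$. GD is the iteration
$$\theta_{t+1}=\theta_t-\eta J_t^\top F_t,\qquad J_t=J_{\theta_t},\quad F_t=F(\theta_t).$$

The extreme eigenvalues of $\Theta_0=\Theta_{\theta_0}$ are $0<\lambda_0\le\Lambda_0$. On $\mathbb R^n$ define
$$N_\theta(v)=\sqrt{v^\top\Theta_\theta v}=\|J_\theta^\top v\|,\qquad N=N_{\theta_0},\qquad N^*(w)=\sqrt{w^\top\Theta_0^{-1}w}.$$
The norms $N$ and $N^*$ are dual, and
$$\sqrt{\lambda_0}\,\|w\|\le N(w)\le\sqrt{\Lambda_0}\,\|w\|\le\Lambda_0N^*(w).\tag{1}$$

## 4 From Kernel Stability to a Containment Criterion

We need a measure of how much the kernel varies and a measure of how far training must travel.

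**Definition 4.1 (Kernel modulus and drift).** A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The kernel *has modulus $\omega$* on $\mathcal R$ if
$$|N_\theta(v)-N_\phi(v)|\le\omega(\|\theta-\phi\|)\,\|v\|\qquad(\theta,\phi\in\mathcal R,\ v\in\mathbb R^n).$$
The associated *drift* is
$$\Delta=\Big(\int_0^r\frac{\sqrt{\omega(s)}}{s}\,ds\Big)^2.$$

For example, $\omega(s)=\beta s$ gives $\Delta=4\beta r$. In general, concavity gives $\omega(s)\ge(s/r)\,\omega(r)$ for $s\le r$. Together with monotonicity, this yields
$$\omega(r)\le\frac\Delta4,\qquad \sum_{k\ge0}\sqrt{\omega(2^{-k}r)}\le\sqrt{\omega(r)}+\frac{\sqrt\Delta}{\log2}\le2\sqrt\Delta.\tag{2}$$

**Definition 4.2 (Interpolation radius and linearized GD).** The *interpolation radius* is $R_0=N^*(F_0)$. It is the smallest norm of a solution $h$ of $F_0+J_0h=0$. *Linearized GD* is given by
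$$\bar F_t=(I-\eta\Theta_0)^tF_0,\qquad \alpha_t=-\eta\sum_{k<t}\bar F_k,\qquad \bar\theta_t=\theta_0+J_0^\top\alpha_t .$$
Thus $\bar F_t=F_0+\Theta_0\alpha_t$ and $\|\bar\theta_t-\theta_0\|=N(\alpha_t)$.

**Lemma 4.3 (The linear trajectory).** Let $\tau\in(0,1)$ and $0<\eta\Lambda_0\le2-\tau$. Then $I-\eta\Theta_0$ increases neither $N$ nor $N^*$, and
$$\|(I-\eta\Theta_0)w\|^2\le\|w\|^2-\tau\eta N(w)^2.\tag{3}$$
Moreover,
$$N(\alpha_t)\le\max(1,\eta\Lambda_0)R_0,\qquad\|\alpha_t\|^2\le2\eta tR_0^2,\qquad\eta\sum_{t\ge0}\|\bar F_t\|^2\le\frac{R_0^2}{\tau}.\tag{4}$$

*Proof.* Work on an eigenspace of $\Theta_0$ with eigenvalue $\lambda$. There $(1-\eta\lambda)^2\le1-\tau\eta\lambda$. This gives the first assertion, (3), and the last bound in (4).

On the same eigenspace, $\alpha_t=-\lambda^{-1}b_tF_0$ with $b_t=1-(1-\eta\lambda)^t$. We have $0\le b_t\le\max(1,\eta\lambda)\le2$ and $b_t\le t\eta\lambda$, so $b_t^2\le2t\eta\lambda$. The other two bounds follow. ∎

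## 5 Main Theoretical Results

Fix a margin $\tau\in(0,1)$, and let $\mathcal R'$ be the closed ball of radius $(1-\tau/2)r$ about $\theta_0$. The letter $C$ denotes constants that depend **only on $\tau$** and may change from line to line.

### 5.1 Kernel-only conditioning

**Assumption 5.1.** The kernel has a modulus on $\mathcal R$ whose drift satisfies $\Delta\le\delta\sqrt{\lambda_0}$, where $0<\delta\le\delta_0$. Here $\delta_0\le\tau$ is a positive constant depending only on $\tau$, which is fixed by the proofs below.

**Remark 5.2 (Strength of the assumption).** The assumption involves only the $n\times n$ matrices $\Theta_\theta$. After the radius is reduced by a constant factor, it follows from the kernel assumption of Aich, Aich and Wade. It also follows from the usual Lipschitz-Jacobian assumption (Corollary 5.8). Local quasi-convexity is not needed.

Assumption 5.1 is in force through Theorem 5.7. By (1) and (2),
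$$|N_\theta(v)-N(v)|\le\tfrac14\Delta\|v\|\le\tfrac\delta4N(v)\qquad(\theta\in\mathcal R).\tag{5}$$
In particular, $\mathcal L$ satisfies a PL inequality on $\mathcal R$ with constant $(1-\delta/4)^2\lambda_0$.

The relative error in (5) is much smaller than $\delta$ when $N(v)\gg\sqrt{\lambda_0}\|v\|$. To exploit this, for each scale $\sigma\ge\sqrt{\lambda_0}$ we put
$$\|v\|_\sigma=N(v)+\sigma\|v\|,\qquad\varepsilon_\sigma=(\Delta/\sigma)^{1/4}\le\delta^{1/4}.$$
At the lowest scale, $\|v\|_{\sqrt{\lambda_0}}\le2N(v)$. At every scale,
$$\Delta\|v\|N(v)\le\varepsilon_\sigma^4\|v\|_\sigma^2.\tag{6}$$
By (5), the left side of (6) bounds $|v^\top(\Theta_\theta-\Theta_0)v|$. Polarization then gives
$$|v^\top(\Theta_\theta-\Theta_0)w|\le2\varepsilon_\sigma^4\|v\|_\sigma\|w\|_\sigma.\tag{7}$$

For $v\ne0$, the function $u=v^\top F$ has a continuous, nonvanishing gradient of length $N_\theta(v)$. A *gradient curve* of $u$ is a solution in $\mathcal R$ of $\gamma'=\nabla u(\gamma)/\|\nabla u(\gamma)\|$. By Peano's theorem, one passes through every point and can be continued as long as it stays in a compact subset of $\mathcal R$. We never need uniqueness.

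**Lemma 5.3 (Gradient curves are almost straight).** Along a gradient curve of $u=v^\top F$ of length at most $4r$, all the vectors $N(v)\gamma'(s)$ and $\nabla u(\gamma(s))$ lie within $C\sqrt{\Delta\|v\|N(v)}$ of one another.

*Proof.* Normalize $\|v\|=1$. By cutting the curve into four pieces, we may assume that its length is at most $r$.

For a parameter interval $I=[a,a+h]$, let $m_I=(\gamma(a+h)-\gamma(a))/h$, so that $\|m_I\|\le1$. Put $g=\|\nabla u(\gamma(a))\|\ge\frac34N(v)$. Both the arc and its chord lie in $\mathcal R$, within distance $h$ of $\gamma(a)$. Integrating along each gives
$$(g-\omega(h))\,h\le u(\gamma(a+h))-u(\gamma(a))\le(g+\omega(h))\,h\,\|m_I\|.$$
Hence $1-\|m_I\|\le2\omega(h)/g$, and so $1-\|m_I\|^2\le6\omega(h)/N(v)$.

If $I'$ and $I''$ are the halves of $I$, then $m_I=(m_{I'}+m_{I''})/2$. By the parallelogram law,
$$\|m_{I'}-m_I\|^2=\|m_{I''}-m_I\|^2\le1-\|m_I\|^2 .$$
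Now let $I$ be the whole parameter interval, and bisect repeatedly towards a point $s\in I$. The averages converge to $\gamma'(s)$, so (2) gives
$$\|\gamma'(s)-m_I\|\le\sum_{k\ge0}\sqrt{6\omega(2^{-k}r)/N(v)}\le5\sqrt{\Delta/N(v)}.$$
Finally, $\|\nabla u(\gamma(s))-N(v)\gamma'(s)\|\le\Delta/4\le\sqrt{\Delta N(v)}$ by (5). ∎

**Lemma 5.4 (Linearity in gradient directions).** Suppose that $\phi$ and $\phi+J_\phi^\top\alpha$ lie in $\mathcal R'$. Then for all $v\in\mathbb R^n$ and $\sigma\ge\sqrt{\lambda_0}$,
$$\big|v^\top\big(F(\phi+J_\phi^\top\alpha)-F(\phi)-\Theta_0\alpha\big)\big|\le C\varepsilon_\sigma^2\|v\|_\sigma\|\alpha\|_\sigma .$$

*Proof.* Assume $\alpha\neq0$. Let $\xi$ be a maximal solution of $\dot\xi=J_\xi^\top\alpha$ with $\xi(0)=\phi$. This is a reparametrized gradient curve of $\alpha^\top F$. Since $N_\phi(\alpha)\le2r$, (5) gives $N(\alpha)\le3r$, and the speed of $\xi$ is at most $4r$. For $s\in[0,1]$, as long as the solution exists, Lemma 5.3 gives
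$$\|\xi(s)-\phi-sJ_\phi^\top\alpha\|\le C\sqrt{\Delta\|\alpha\|N(\alpha)}\le C\sqrt\delta\,r .$$
For small $\delta_0$, the right side is at most $\tau r/4$. Since $\phi+sJ_\phi^\top\alpha\in\mathcal R'$, the solution stays in a compact subset of $\mathcal R$ and exists up to $s=1$.

By the chain rule, $F(\xi(1))-F(\phi)=\int_0^1\Theta_{\xi(s)}\alpha\,ds$. Pair this identity with $v$. By (7), replacing $\Theta_{\xi(s)}$ by $\Theta_0$ costs at most $2\varepsilon_\sigma^4\|v\|_\sigma\|\alpha\|_\sigma$. The function $v^\top F$ is $2N(v)$-Lipschitz, so by (6), replacing $\xi(1)$ by $\phi+J_\phi^\top\alpha$ costs at most $CN(v)\varepsilon_\sigma^2\|\alpha\|_\sigma$. ∎

### 5.2 Linear convergence without smoothness

A GD step has exactly the form treated in Lemma 5.4.

**Theorem 5.5 (Descent from the kernel alone).** Let $0<\eta\le(2-\tau)/\Lambda_0$. If $\theta_t,\theta_{t+1}\in\mathcal R'$, then $\mathcal L(\theta_{t+1})\le\rho\,\mathcal L(\theta_t)$, where
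$$\rho=\max_{\lambda\in\{\lambda_0,\Lambda_0\}}\Big[(1-\eta\lambda)^2+C\sqrt\delta\,\eta\lambda\Big]\le1-\frac{\tau\eta\lambda_0}{2}.$$

*Proof.* Apply Lemma 5.4 with $\phi=\theta_t$, $\alpha=-\eta F_t$ and $\sigma=\sqrt{\lambda_0}$. By duality,
$$F_{t+1}=(I-\eta\Theta_0)F_t+\eta z_t,\qquad N^*(z_t)\le C\sqrt\delta\,N(F_t).\tag{8}$$
For any $w$, Lemma 4.3 and (1) give $|z_t^\top(I-\eta\Theta_0)w|\le N^*(z_t)N(w)$ and $\eta\|z_t\|^2\le2N^*(z_t)^2$. Therefore
$$\|(I-\eta\Theta_0)w+\eta z_t\|^2\le\|(I-\eta\Theta_0)w\|^2+C\sqrt\delta\,\eta\big(N(w)^2+N(F_t)^2\big).\tag{9}$$
Take $w=F_t$. The right side is then a quadratic form in $F_t$ with eigenvalues $(1-\eta\lambda)^2+C\sqrt\delta\,\eta\lambda$, where $\lambda$ runs over the spectrum of $\Theta_0$. This expression is convex in $\lambda$, so its maximum is at an endpoint. It is at most $1-\eta\lambda(\tau-C\sqrt\delta)$, and we choose $\delta_0$ so that $C\sqrt{\delta_0}\le\tau/2$. ∎

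### 5.3 Rigidity of the Jacobian

The Jacobian can vary greatly across $\mathcal R$ even when the kernel is constant (Section 6.2). We now show that it varies little near the affine subspace $\theta_0+\operatorname{range}J_0^\top$.

**Proposition 5.6.** Let $\sigma\ge\sqrt{\lambda_0}$ and $\theta=\theta_0+J_0^\top\alpha+e$, where
$$N(\alpha)\le(1-\tau)r,\qquad\sigma\|\alpha\|\le2r,\qquad\|e\|\le\tau r/4 .$$
Put $\chi=\varepsilon_\sigma+\|e\|/r$. Then for every $v\in\mathbb R^n$,
$$\|(J_\theta-J_0)^\top v\|\le C\chi\|v\|_\sigma,\tag{10}$$
$$\big|v^\top\big(F(\theta)-F_0-J_0(\theta-\theta_0)\big)\big|\le Cr\chi^2\|v\|_\sigma.\tag{11}$$

*Proof.* Let $\ell=\tau r/2$, and scale $v\neq0$ so that $N(v)=\ell$. Put $u=v^\top F$ and $G=\ell+\Delta\|v\|/4$. By (5), $u$ is $G$-Lipschitz on $\mathcal R$. We find two segments along which $u$ rises at almost this maximal rate.

*First segment.* Let $\psi=\theta_0+J_0^\top\alpha$ and $a=J_0^\top v$. Then $\|a\|=\ell$ and $\psi\pm a\in\mathcal R'$. Apply Lemma 5.4 at $\phi=\theta_0$ to the vectors $\alpha\pm v$. Since $\|\alpha\|_\sigma\le3r\le C\|v\|_\sigma$, we obtain
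$$u(\psi+a)-u(\psi-a)\ge2\ell^2-C\varepsilon_\sigma^2\|v\|_\sigma^2 .$$

*Second segment.* The distance from $\theta$ to the boundary of $\mathcal R$ exceeds $\ell$. Hence there is a gradient curve $\gamma:[-\ell,\ell]\to\mathcal R$ of $u$ with $\gamma(0)=\theta$. Write its endpoints as $\gamma(\pm\ell)=\psi'\pm a'$. Then $\|a'\|\le\ell$, and
$$u(\psi'+a')-u(\psi'-a')\ge2\ell\big(\ell-\Delta\|v\|/4\big).$$
Since $N(v)=\ell$, Lemma 5.3 and (6) show that $\gamma(\pm\ell)$ is within $C\varepsilon_\sigma^2\|v\|_\sigma$ of $\theta\pm\nabla u(\theta)$. Thus
$$\|\psi'-\theta\|+\|a'-J_\theta^\top v\|\le C\varepsilon_\sigma^2\|v\|_\sigma.\tag{12}$$

*Exchanging endpoints.* By (6), each of the two rises is at least $2\ell G-\Gamma$, where $\Gamma=C\varepsilon_\sigma^2\|v\|_\sigma^2$. Put $d=\psi-\psi'$. Add the two rises, and pair the top of each segment with the bottom of the other:
$$\begin{aligned}4\ell G-2\Gamma&\le\big[u(\psi+a)-u(\psi'-a')\big]+\big[u(\psi'+a')-u(\psi-a)\big]\\&\le G\big(\|a+a'+d\|+\|a+a'-d\|\big)\\&\le2G\sqrt{4\ell^2-\|a-a'\|^2+\|d\|^2}\\&\le4\ell G+\frac{G}{2\ell}\big(\|d\|^2-\|a-a'\|^2\big).\end{aligned}$$
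The third line uses Cauchy–Schwarz and the parallelogram law. The fourth uses concavity of the square root. As $G\ge\ell$, we conclude that $\|a-a'\|^2\le\|d\|^2+4\Gamma$. Together with (12), this gives
$$\|(J_\theta-J_0)^\top v\|\le\|e\|+C\varepsilon_\sigma\|v\|_\sigma .$$
Since $r\le C\|v\|_\sigma$, (10) follows.

For (11), Lemma 5.4 bounds the remainder at $\psi$ by $Cr\varepsilon_\sigma^2\|v\|_\sigma$. Integrating (10) along the segment from $\psi$ to $\theta$ adds at most $C\chi\|e\|\,\|v\|_\sigma$. ∎

### 5.4 Containment

**Theorem 5.7 (Main theorem).** Suppose that Assumption 5.1 holds and that $0<\eta\le(2-\tau)/\Lambda_0$.

**(a)** If $\max(1,\eta\Lambda_0)\,R_0\le(1-\tau)r$, then every iterate lies in $\mathcal R'$, and for all $t\ge0$,
$$\|\theta_t-\bar\theta_t\|\le C\delta^{1/4}R_0,\qquad\mathcal L(\theta_t)\le\rho^t\mathcal L(\theta_0),$$
with $\rho$ as in Theorem 5.5. The iterates converge to a point of zero loss.

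**(b)** Conversely, if every iterate lies in $\mathcal R'$, then
$$R_0\le(1+\delta/4)\sup_t\|\theta_t-\theta_0\|<r .$$

*Proof of (b).* By Theorem 5.5, $F_t\to0$. By (5) and duality, $N^*(F_t-F_0)\le(1+\delta/4)\|\theta_t-\theta_0\|$. Let $t\to\infty$, and note that $(1+\delta/4)(1-\tau/2)<1$.

*Proof of (a).* Assume $R_0>0$. Reducing $r$ preserves Assumption 5.1, so we may suppose that $\max(1,\eta\Lambda_0)R_0=(1-\tau)r$. Then $R_0\le r\le CR_0$. Put
$$e_t=\theta_t-\bar\theta_t,\qquad q_t=F_t-\bar F_t,\qquad\sigma_t=\max\big\{\sqrt{\lambda_0},\,(\eta(t+1))^{-1/2}\big\}.$$

We will choose $\zeta\in(0,\tau/4]$ in terms of $\tau$, and then $\delta_0\le\zeta^4$ in terms of $\tau$ and $\zeta$. The constants below do not depend on $\zeta$.

Suppose inductively that $\|e_t\|\le\zeta r$ for all $t\le T$. This holds for $T=0$, since $e_0=0$. We will show that $\|e_{T+1}\|\le C\delta^{1/4}r$.

For $t\le T$ we have $\theta_t\in\mathcal R'$. By (1) and (4), $N(\alpha_t)\le(1-\tau)r$ and $\sigma_t\|\alpha_t\|\le2r$. Hence Proposition 5.6 applies to $\theta_t=\theta_0+J_0^\top\alpha_t+e_t$ at both scales $\sqrt{\lambda_0}$ and $\sigma_t$. The remainder in (11) equals $q_t-J_0e_t$. Using the scale $\sqrt{\lambda_0}$ for the first bound and Lemma 4.3 for the second, we get
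$$N^*(q_t)\le C\zeta r,\qquad N^*(\bar F_t)\le r.\tag{13}$$

**Step 1: decay of the residual error.** Define
$$W_t=\|q_t\|^2+\zeta\|\bar F_t\|^2,\qquad S_t=\big(N(q_t)^2+\zeta N(\bar F_t)^2\big)^{1/2} .$$
For $t<T$, (8) gives $q_{t+1}=(I-\eta\Theta_0)q_t+\eta z_t$. Apply (9) with $w=q_t$, and apply (3) to $q_t$ and to $\bar F_t$. Once $\delta_0$ is small enough,
$$W_{t+1}\le W_t-\big(\tau-C\sqrt\delta/\zeta\big)\eta S_t^2\le W_t-\tfrac\tau2\eta S_t^2.\tag{14}$$

We now use an interpolation argument of Nash type. From $\|w\|^2\le N(w)N^*(w)$, Cauchy–Schwarz and (13), we have $W_t\le C\sqrt\zeta\,rS_t$. So (14) gives $1/W_{t+1}\ge1/W_t+\eta/(C\zeta r^2)$ whenever $W_{t+1}>0$. Also $W_0\le\zeta\Lambda_0r^2\le2\zeta r^2/\eta$. Therefore
$$W_t\le\frac{C\zeta r^2}{\eta(t+1)}\qquad(t\le T).\tag{15}$$

**Step 2: the movement remaining after time $k$.** For $t,k\le T$ define
$$A_t=\frac\eta r\big(\|q_t\|_{\sigma_t}+\|\bar F_t\|_{\sigma_t}\big),\qquad B_k=\sum_{t=k}^TA_t,\qquad H_k=1+\log\frac{\sigma_k}{\sqrt{\lambda_0}} .$$
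We claim that, for a constant $C_1$ depending only on $\tau$,
$$A_t\le C,\qquad B_k\le C_1\big(\sqrt\zeta\,H_k+\sqrt{H_k}\big).\tag{16}$$
Since $\eta\Lambda_0\le2$ and $\eta\sigma_t^2\le2$, (1) gives $\eta\|w\|_{\sigma_t}\le4N^*(w)$. The first claim follows from (13), and it also handles the term $t=T$ of $B_k$. We split the remaining terms at $t_*$, the least $t\ge0$ with $\eta(t+1)\lambda_0\ge1$.

*Late times, $t_*\le t<T$.* Here $\sigma_t=\sqrt{\lambda_0}$, so $rA_t\le4\eta S_t/\sqrt\zeta$. Since $S_t^2\ge\lambda_0W_t$, (14) implies
$$\sqrt{W_t}-\sqrt{W_{t+1}}\ge\tfrac\tau4\sqrt{\lambda_0}\,\eta S_t .$$
If this range of times is nonempty, summing and using (15) gives $\sum\eta S_t\le C\sqrt{W_{t_*}/\lambda_0}\le C\sqrt\zeta\,r$. Late times therefore contribute at most $C$ to $B_k$.

*Early times, $k\le t<\min(t_*,T)$.* Sums without limits in this paragraph run over this range, which we may assume is nonempty. Here $\sigma_t^2=1/(\eta(t+1))$. Because $t_*<1/(\eta\lambda_0)$,
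$$\sum\frac1{t+1}\le1+\log\frac{t_*}{k+1}\le2H_k .$$
By Cauchy–Schwarz, any vectors $w_t$ satisfy
$$\Big(\sum\eta\|w_t\|_{\sigma_t}\Big)^2\le4H_k\sum\Big(\eta^2(t+1)N(w_t)^2+\eta\|w_t\|^2\Big).$$
For $w_t=q_t$, we use (14), summation by parts and (15). They bound the last sum by
$$C\eta\sum\big[(t+1)(W_t-W_{t+1})+W_t\big]\le C\eta\Big(kW_k+\sum W_t\Big)\le C\zeta r^2H_k .$$
For $w_t=\bar F_t$, we extend the sum to all $t\ge0$ and argue in the same way with (3). By (4), the result is at most $C\eta\sum_{t\ge0}\|\bar F_t\|^2\le Cr^2$. This proves (16).

**Step 3: a recursion for the parameter error.** Subtracting the two iterations gives
$$e_{t+1}=\big(e_t-\eta J_0^\top q_t\big)-\eta(J_t-J_0)^\top F_t\qquad(t\le T).$$
Let $\chi_t=\varepsilon_{\sigma_t}+\|e_t\|/r$. Inequality (11) with $v=q_t$ yields
$$q_t^\top J_0e_t\ge\|q_t\|^2-Cr\chi_t^2\|q_t\|_{\sigma_t}.$$
Also $\eta^2N(q_t)^2\le2\eta\|q_t\|^2$. Expanding the square, we obtain
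$$\|e_t-\eta J_0^\top q_t\|^2\le\|e_t\|^2+CA_tr^2\chi_t^2 .$$
By (10), $\eta\|(J_t-J_0)^\top F_t\|\le CA_tr\chi_t$. Put $E_t=\|e_t\|^2/r^2$. Since $A_t\le C$ and $\|e_t\|\le r\chi_t$, the two estimates combine to give
$$E_{t+1}\le E_t+C_2A_t\big(E_t+\varepsilon_{\sigma_t}^2\big),\tag{17}$$
where $C_2$ depends only on $\tau$.

**Step 4: summing over scales.** We have $E_0=0$ and $\varepsilon_{\sigma_k}^2\le\sqrt\delta\,\exp((1-H_k)/2)$. Iterating (17) gives
$$E_{T+1}\le C\sqrt\delta\sum_{k=0}^TA_k\exp\big(C_2B_k-H_k/2\big).$$
Let $K=(C_2+1)C_1$, and fix $\zeta\le\tau/4$ so that $K\sqrt\zeta\le1/4$. By (16),
$$(C_2+1)B_k\le H_k/4+K\sqrt{H_k}\le H_k/2+K^2 .$$
Since $A_k=B_k-B_{k+1}$ with $B_{T+1}=0$, it follows that
$$E_{T+1}\le C\sqrt\delta\sum_{k=0}^T(B_k-B_{k+1})\exp(-B_k)\le C\sqrt\delta\int_0^\infty\exp(-s)\,ds=C\sqrt\delta .$$
Thus $\|e_{T+1}\|\le C\delta^{1/4}r$. For small $\delta_0$ this is at most $\zeta r$, which closes the induction.

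All iterates therefore lie in $\mathcal R'$, and Theorem 5.5 gives the rate. The step lengths are at most $2\eta\sqrt{\Lambda_0}\|F_t\|$ and so are summable. Hence $\theta_t$ converges in $\mathcal R'$ to a zero of $F$. ∎

**Corollary 5.8 (Lipschitz kernel or Lipschitz Jacobian).** Suppose that one of the following holds on $\mathcal R$:

- **(A)** $\Theta_\theta$ is $L_\Theta$-Lipschitz in operator norm, and $L_\Theta r\le\lambda_0$.
- **(B)** $J_\theta$ is $L_J$-Lipschitz in operator norm, and $L_Jr\le\sqrt{\lambda_0}$.

There is a constant $c>0$, depending only on $\tau$, with the following property. If $R_0\le cr$, then for every $0<\eta\le(2-\tau)/\Lambda_0$ the iterates stay in $\mathcal R$ and
$$\mathcal L(\theta_t)\le(1-\tau\eta\lambda_0/2)^t\mathcal L(\theta_0).$$
If instead $R_0>2r$, then $\inf_{\mathcal R}\mathcal L>0$.

*Proof.* Let $\|v\|=1$. Under (A), we have $N_\theta(v)\ge\sqrt{\lambda_0/2}$ on the ball of radius $r/2$. On that ball,
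$$|N_\theta(v)-N_\phi(v)|=\frac{|v^\top(\Theta_\theta-\Theta_\phi)v|}{N_\theta(v)+N_\phi(v)}\le\frac{\sqrt{\lambda_0}}r\|\theta-\phi\| .$$
Under (B), the same bound follows from the triangle inequality. On the ball of radius $\delta_0r/4$, this modulus has drift $\delta_0\sqrt{\lambda_0}$. Theorem 5.7(a) applies there with $c=(1-\tau)\delta_0/8$.

In both cases $N_\theta\le2N$ on $\mathcal R$. Hence $N^*(F(\theta))\ge R_0-2r$ throughout $\mathcal R$, which gives the last claim. ∎

**Remark 5.9 (Comparison with Aich, Aich and Wade).** Their kernel assumption on a ball is case (A). Their full set of hypotheses forces $\mathcal L(\theta_t)\to0$, because it gives $\|\nabla\mathcal L\|^2\ge2(\lambda_0-L_\Theta r)\mathcal L$. Their containment hypothesis can therefore hold only if $R_0\le2r$. Corollary 5.8 proves containment and convergence from the same inequality with a smaller constant, and it does so without smoothness.

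Our range of step sizes is also larger. Any smoothness constant $L$ is at least the top kernel eigenvalue at a point of zero loss. In the setting of Theorem 5.7(a), this gives $L\ge(1-\delta/4)^2\Lambda_0$.

### 5.5 Scope and limitations

**Constants.** We have not optimized $\delta_0$ or $c$, and the values produced by the proof are small. The threshold $R_0=r$ is exact only as $\tau$ and $\delta$ tend to zero.

**The intermediate range.** Corollary 5.8 does not decide the range $cr<R_0\le2r$. Some gap is unavoidable. Take $n=p=1$, $\theta_0=0$ and $r=1$. Both models $F(\theta)=R_0-\int_0^\theta\sqrt{1\pm s}\,ds$ satisfy (A). They have a zero in $\mathcal R$ exactly when $R_0<\frac23(2^{3/2}-1)$ and $R_0<\frac23$, respectively.

## 6 Validation by Extremal Examples

### 6.1 Step size and rate

Linear models have $\Delta=0$. If $F_0$ is an eigenvector of $\Theta_0$ with eigenvalue $\lambda$, each step multiplies the loss by exactly $(1-\eta\lambda)^2$. So neither the limit $2/\Lambda_0$ nor the leading term of $\rho$ can be improved under Assumption 5.1. For $\lambda=\Lambda_0$, the first step has length $\eta\Lambda_0R_0$. The factor $\max(1,\eta\Lambda_0)$ in Theorem 5.7 is therefore also needed.

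### 6.2 What the weaker hypotheses gain

**Unbounded smoothness constant.** For $k\ge1$, let $F(s_1,s_2)=b+s_1+k^{-3/2}\sin(ks_2)$ on the unit disc. Its kernel $1+k^{-1}\cos^2(ks_2)$ is $1$-Lipschitz for every $k$, so (A) holds. The smoothness constant of the loss grows like $\sqrt k$, so a theorem requiring $\eta\le1/L$ gives an iteration bound that diverges with $k$. For small fixed $b$, Corollary 5.8 gives a step size and a rate independent of $k$.

**A constant kernel with a rapidly varying Jacobian.** For $(s,s')\in\mathbb R^2\times\mathbb R$, let
$$F(s,s')=\big(\sqrt{\Lambda_0}\,(\|s\|-r/2),\ \sqrt{\lambda_0}\,s'\big),$$
and start from $\|s\|=r$, $s'=0$. Then $\Delta=0$ and $R_0=r/2$, so Theorem 5.7 applies with $\tau=1/2$ and $\eta\le1/\Lambda_0$. Both the path-length condition $\|F_0\|/\sqrt{\lambda_0}\lesssim r$ and condition (B) fail by a factor of order at least $\sqrt{\Lambda_0/\lambda_0}$.

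**Networks with nonsmooth loss.** Let $f_\theta(x)=m^{-1/2}\sum_{j\le m}\pm\varphi(w_j^\top x)$, with fixed signs and $\|x_i\|\le1$. Suppose that $|\varphi'(z)-\varphi'(z')|\le|z-z'|^\nu$ for some $0<\nu<1$. Jensen's inequality gives $\|J_\theta-J_\phi\|\le(\|\theta-\phi\|/\sqrt m)^\nu$, so we may take $\Delta=4\nu^{-2}(r/\sqrt m)^\nu$. With $r=2R_0/(1-\tau)$, Theorem 5.7 applies at any initialization satisfying $m\ge C_{\nu,\tau}R_0^2\lambda_0^{-1/\nu}$.

### 6.3 The square-root Dini condition is necessary

If $\int_0^1\sqrt{\omega(s)}\,ds/s<\infty$, then $\Delta\to0$ as $r\to0$. Theorem 5.7 then covers every model with modulus $\omega$ once $R_0$ is below a threshold that depends only on $\omega$, $\lambda_0$, $r$ and $\tau$. No other modulus has this property, whatever step size is used.

**Theorem 6.1.** Let $\omega$ be a modulus with $\int_0^1\sqrt{\omega(s)}\,ds/s=\infty$. For all $\eta>0$, $b>0$ and $\epsilon\in(0,1/2)$, there is $F\in C^\infty(\mathbb R^2,\mathbb R)$ with the following properties.

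1. The kernel has modulus $\epsilon\omega$ on $\mathbb R^2$, and $|\Theta_\theta-1|\le\epsilon$ everywhere.
2. At $\theta_0=0$ we have $\Theta_0=1$ and $R_0=b$.
3. GD with step size $\eta$ alternates between two points, and $\mathcal L(\theta_t)=b^2/2$ for all $t$.

*Proof.* We start from $F(s_1,s_2)=b+s_1$ and rotate its gradient at two points by nested modifications. In this proof, $C$ is an absolute constant.

**One rotation.** Suppose that, in some orthonormal coordinates, the current function equals $b+s_1$ on the rectangle
$$Q=[-\ell,\ell]\times[-w,w],\qquad w=a\ell,\quad0<a\le1 .$$
Fix a smooth cutoff $\kappa$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Add to the function the term $a^2\ell\,P_a(s_1/\ell,s_2/w)$, where
$$P_a(z_1,z_2)=\kappa(z_1)\kappa(z_2)\Big(\frac{\cos a-1}{a^2}z_1+\frac{\sin a}{a}z_2\Big).$$
The functions $P_a$ are bounded in $C^2$ uniformly in $a$. On $\frac12Q$ the new function is $b+s_1\cos a+s_2\sin a$. Its gradient there has turned through the angle $a$, and its value at the centre is unchanged.

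The kernel changes by
$$g=a^2\big(2\partial_1P_a+a^2(\partial_1P_a)^2+(\partial_2P_a)^2\big),$$
evaluated at $(s_1/\ell,s_2/w)$. This function vanishes outside $Q$ and on $\frac12Q$. It satisfies
$$|g|\le Ca^2,\qquad|g(\theta)-g(\phi)|\le Ca^2\min\{1,\|\theta-\phi\|/w\}.\tag{18}$$

Consider a concentric rectangle aligned with the new gradient, with half-sides $\ell'\le\ell/4$ and $w'\le w/4$. It lies in $\frac12Q$, because $\ell'+aw'\le\ell/2$ and $a\ell'+w'\le w/2$. The operation can therefore be repeated on that rectangle.

**Accumulating a right angle.** Fix a small $c_0\le1$. For $c\in[c_0/2,c_0]$, put
$$w_k=16^{-k},\qquad a_k=c\sqrt{\omega(w_k)},\qquad\ell_k=w_k/a_k .$$
By concavity, $a_{k+1}\ge a_k/4>0$. Hence $\ell_{k+1}\le\ell_k/4$, and the rectangles can be nested as above.

Choose $k_0$ so large that $\omega(w_{k_0})\le1$ and the $k_0$-th rectangle has diameter less than $\eta b/3$ for every such $c$. The divergence of the integral gives $\sum_k\sqrt{\omega(w_k)}=\infty$. Let $k_1$ be the first index with
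$$c_0\sum_{k=k_0}^{k_1}\sqrt{\omega(w_k)}\ge\pi/2 .$$
The left side is at most $\pi/2+1<\pi$. So some $c\in[c_0/2,c_0]$ gives $\sum_{k=k_0}^{k_1}a_k=\pi/2$.

Perform these rotations at $(0,0)$, and perform their mirror images at $(0,-\eta b)$. The two groups of modifications have disjoint supports. The resulting $F$ is smooth and equals $b$ at both points, where its gradients are $(0,1)$ and $(0,-1)$. GD therefore maps each point to the other. This proves properties 2 and 3.

**The kernel.** We have $\Theta=1+\sum g$, where the sum runs over all modifications and at most one term is nonzero at any point. Monotonicity and concavity give $\omega(w)\min\{1,d/w\}\le\omega(d)$. Hence (18) yields
$$|\Theta_\theta-1|\le Cc_0^2,\qquad|\Theta_\theta-\Theta_\phi|\le Cc_0^2\,\omega(\|\theta-\phi\|).$$
Take $Cc_0^2\le\epsilon$. The square root is $1$-Lipschitz on $[\frac12,\infty)$, so property 1 follows. ∎

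This model satisfies a global PL inequality with constant $1-\epsilon$, so gradient flow converges on it exponentially fast. Uniform closeness of the kernel to a constant is enough for the flow, but it is not enough for GD.

## 7 Discussion and Conclusion

**What has been shown.** On a region where the kernel is stable, GD needs no smoothness assumption, and $R_0$ decides whether it stays in the region. For $\eta\le1/\Lambda_0$ and $R_0\le(1-\tau)r$, the two parts of Theorem 5.7 give
$$\sup_t\|\theta_t-\theta_0\|=\big(1+O(\delta^{1/4})\big)R_0 ,$$
uniformly in the dimension, the sample size and the condition number.

**Relation to prior work.** The usual argument runs from a stable Jacobian to a stable kernel. Ours runs in the other direction. It recovers stability of the Jacobian near the subspace in which GD moves, which is the only place it is needed.

**Limitations and open questions.**

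1. *Loss and optimizer.* The proofs concern full-batch GD on the squared loss. Lemma 5.4 applies to any update in the row space of the Jacobian, so it may be useful for stochastic gradients and other losses.
2. *Tracking error.* We do not know the best exponent of $\delta$ in Theorem 5.7(a).
3. *Architectures.* The counterexample in Theorem 6.1 is a general smooth model and not a standard network. We also claim no new kernel-stability estimates for standard architectures.

**Conclusion.** The kernel assumption of Aich, Aich and Wade gives more than a PL inequality. It also gives the descent estimate and, through one number computed at initialization, containment of the iterates.

## Broader Impact Statement

This is a mathematical study of an optimization method. It releases no models or data, and we foresee no direct societal risk.
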